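# Infinite Kernel Learning over All Gaussian or Polynomial Mixtures: Generalization Bounds and a log log n Price

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum of a kernel governs its generalization error when the kernel is fixed in advance. We study what is lost when the kernel is learned from the convex hull of all Gaussian kernels, or of all polynomial kernels on the unit sphere. We assume nothing about the dimension or the input distribution.

For least squares with bounded labels and regularization at least $n^{-2}$, we construct an estimator that meets the usual effective-dimension bound for every kernel in the hull simultaneously, up to constants and a factor $\log\log n$ on the estimation term. No estimator achieves a factor of smaller order. The factor can be exchanged for an additive term $O(\log^7 n/n)$, and a term of order $\log n/n$ is then necessary. The estimator aggregates quasi-polynomially many predictors.

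For bounded Lipschitz losses, we prove a uniform generalization bound in terms of the learned kernel's own principal eigenvalue proportion, measured on the training sample. Its spectral term is optimal up to a constant, even for a single kernel.

## Introduction

Kernel methods have a precise theory when the kernel is chosen before the data are seen. Their estimation error is controlled by the eigenvalues of the kernel (Bartlett, Bousquet, and Mendelson 2005; Caponnetto and De Vito 2007). Infinite kernel learning instead lets the labels select a kernel from the convex hull of infinitely many basic kernels (Micchelli and Pontil 2005; Gehler and Nowozin 2008).

Liu et al. (2017) sought fast spectral bounds for this setting. They introduced the principal eigenvalue proportion (PEP) and stated bounds with remainder $O(\log n/n)$. Those bounds cannot hold as stated, even for one kernel (Proposition 3). The question behind them remains: *how much worse is learning the kernel than knowing the best one in advance?*

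We answer it for Gaussian and polynomial kernels, the two types used in their experiments, with all bandwidths and all integer degrees allowed. Polynomial kernels are taken on the unit sphere, and the regularization parameter is at least $n^{-2}$.

1. For least squares with bounded labels, the worst-case multiplicative price on the estimation term is $\Theta(\log\log n)$ (Theorems 3 and 4).
2. That price is $O(1)$ once the effective dimension exceeds $\log^7 n$ (Theorem 3).
3. For bounded Lipschitz losses, the empirical PEP of the learned kernel certifies generalization uniformly over the hull (Theorem 2).

The proofs use the fact that both families are semigroups under pointwise multiplication. Along such a semigroup, a regularized kernel matrix can move only by increasing its log-determinant. This lets us replace the hull by short lists computed without labels.

### Related Work

**Measures of Generalization Error.** Kloft and Blanchard (2012) and Suzuki and Sugiyama (2013) obtained fast rates for finite multiple kernel learning from the spectra of the basic kernels. For convex combinations, their analyses use uncorrelatedness or incoherence, which degenerates for nearby bandwidths. Cortes, Kloft, and Mohri (2013) proposed constraining the eigenvalue tail of the combined kernel, the quantity in our Theorem 2. Arlot and Bach (2009) treated selection among linear smoothers. Bellec and Yang (2020) showed that tuning over $q$ ordered families of smoothers costs $O((1+\log q)/n)$. Our hulls contain a continuum of such families, which need not commute.

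**Infinite Kernel Learning.** Srebro and Ben-David (2006) and Ying and Campbell (2010) gave bounds of order $n^{-1/2}$, up to logarithms, for infinite kernel families. Mohammadigohari and Sang (2026) obtained that order for layered Gaussian mixtures. These bounds do not improve with the spectral decay of the selected kernel. Rates for flexible Gaussian bandwidths are known under smoothness and geometric assumptions (Ying and Zhou 2007; Hamm and Steinwart 2021). We know of no published distribution-free determination of the price of competing with the whole hull.

## Notations and Preliminaries

The sample $(x_i,y_i)_{i=1}^n$ is i.i.d., with inputs in a separable Hilbert space. We consider two families of basic kernels:

- **(G)** $K_\theta(x,x')=\exp(-\theta\|x-x'\|^2)$, with $\Omega=[0,\infty)$.
- **(P)** $K_\theta(x,x')=\langle x,x'\rangle^\theta$, with $\Omega=\{0,1,2,\dots\}$ and inputs of unit norm.

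In either case,
$$\mathcal K=\Big\{\int_\Omega K_\theta\,dp(\theta):\ p\text{ is a probability measure on }\Omega\Big\}.$$
By Schoenberg (1938; 1942), these are the continuous normalized radial kernels, respectively spherical dot-product kernels, that are positive definite in every dimension. They include the Matérn and Laplace kernels, and the normalized kernels $((1+\langle x,x'\rangle)/2)^k$ for integer $k\ge0$.

We write $\mathcal H_K$ for the RKHS, $\|\cdot\|_K$ for its norm, and $\mathbf K=[K(x_i,x_j)/n]$ for the kernel matrix, which has trace one. The risk and empirical risk are $R$ and $\hat R$. For $A\succeq0$, put
$$H_A=A(I+A)^{-1},\qquad d(A)=\operatorname{tr}H_A.$$
The matrices of interest form the set
$$\mathcal C=\{\mathbf K/\lambda:\ K\in\mathcal K,\ \lambda\ge n^{-2}\}.$$

Throughout, $n\ge16$, $\Lambda=\log n$, and $C$ denotes an absolute constant that may change between occurrences. We adopt the usual measurability conventions for suprema. Proofs are in the Appendix.

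## Generalization Bounds

This section bounds the generalization error by the spectrum of the selected kernel.

### Principal Eigenvalue Proportion

**Definition 1** (Liu et al. 2017). Let $\lambda_j(K)$ and $\lambda_j(\mathbf K)$ be the decreasing eigenvalues of the integral operator and of the kernel matrix. Both sequences sum to one. The PEP and empirical PEP are
$$\beta(K,t)=\sum_{j\le t}\lambda_j(K),\qquad \hat\beta(K,t)=\sum_{j\le t}\lambda_j(\mathbf K).$$

The effective dimension $d_\lambda(K)=\sum_j\lambda_j(K)/(\lambda_j(K)+\lambda)$ is determined by the PEP up to a factor of two:
$$d_\lambda(K)\le\min_{t\ge0}\Big\{t+\frac{1-\beta(K,t)}{\lambda}\Big\}\le2d_\lambda(K).\tag{1}$$
Indeed, the minimum equals $\sum_j\min\{1,\lambda_j(K)/\lambda\}$. The same relation links $d(\mathbf K/\lambda)$ and $\hat\beta$.

### A Uniform Local Rademacher Bound

**Theorem 1.** *Fix any $n$ inputs, $\epsilon\in(0,1]$ and $u>0$. Let $\xi$ be a vector of independent uniform signs, or a standard Gaussian vector. With probability at least $1-e^{-u}$, for all $K\in\mathcal K$, $\lambda\ge n^{-2}$ and $f\in\mathcal H_K$,*
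$$\Big(\sum_i\xi_if(x_i)\Big)^2\le\Big(\sum_if(x_i)^2+n\lambda\|f\|_K^2\Big)\Big((1+\epsilon)\,d(\mathbf K/\lambda)+\frac{C\Lambda^7}{\epsilon^4}+\frac{Cu}{\epsilon}\Big).$$

For one fixed pair $(K,\lambda)$, the best possible last factor has mean exactly $d(\mathbf K/\lambda)$.

### Generalization Bounds with PEP and Empirical PEP

**Theorem 2.** *Let the loss take values in $[0,M]$ and be $L$-Lipschitz in the prediction. Fix $\Delta>0$, $k>1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $K\in\mathcal K$, all $f$ with $\|f\|_K\le\Delta$, and all $t\in\{0,\dots,n\}$,*
$$R(f)\le\frac{k}{k-1}\hat R(f)+CL\Delta\sqrt{\frac{1-\max\{\beta(K,t),\hat\beta(K,t)\}}{n}}+C\,\frac{L\Delta+kM\big(t+\Lambda^7+\log\frac1\delta\big)\Lambda}{n}.$$

The kernel, the predictor and $t$ may all depend on the labels. The theorem therefore applies to any algorithm that returns such a predictor.

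**Comparison with Traditional Bounds.** Global Rademacher bounds have a complexity term of order $L\Delta/\sqrt n$ for every kernel in $\mathcal K$. Theorem 2 multiplies it by $\sqrt{1-\hat\beta(K,t)}$, with no logarithmic loss in that term. For fixed $L,\Delta,M,k$ and $\delta$, the remainder is $\operatorname{polylog}(n)/n$ whenever polylogarithmically many eigenvalues carry all but $1/n$ of the trace.

## Kernel Learning Algorithms

We first reduce the hull to finite lists and then learn over those lists.

### Finite Lists

Both lists depend only on the inputs. The first is short when the effective dimension is small.

**Proposition 1.** *For any $n$ inputs and any integer $1\le t\le n+1$, there is a family $\mathcal V_t$ of subspaces of $\mathbb R^n$, each of dimension at most $28t$, with*
$$\log|\mathcal V_t|\le Ct\log\log n$$
*and the following property. For every $A\in\mathcal C$ with $d(A)+1\le t$, some $V\in\mathcal V_t$ satisfies*
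$$\operatorname{dist}(\mu,V)^2\le100\,\mu^{\mathsf T}(I+A)^{-1}\mu\qquad\text{for all }\mu\in\mathbb R^n.$$

The size of the second list does not depend on the effective dimension.

**Proposition 2.** *For any $n$ inputs and $\epsilon\in(0,1]$, there is a set $\mathcal L$ of matrices $0\preceq H\preceq I$, with $\log|\mathcal L|\le C\epsilon^{-3}\Lambda^7$, such that for every $A\in\mathcal C$ some $\bar H\in\operatorname{conv}\mathcal L$ satisfies*
$$\bar H\succeq(1-\epsilon)H_A,\qquad I-\bar H\preceq(1+\epsilon)(I+A)^{-1},\qquad\operatorname{tr}\bar H\le(1+2\epsilon)d(A)+3.$$

### Infinite Kernel Learning

Assume $|y|\le1$ and let $f^*(x)=\mathbb E[y\mid x]$. The regularized approximation error is
$$\mathcal A(K,\lambda)=\inf_{f\in\mathcal H_K}\big\{\|f-f^*\|_{L^2}^2+\lambda\|f\|_K^2\big\}.$$

Algorithm 1 runs the predictor of Forster and Warmuth (2002) on each listed subspace. It combines the results by exponential weights and the standard online-to-batch conversion.

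**Algorithm 1: Aggregated Infinite Kernel Learning**

*Input:* the sample and a test input $x_N$, where $N=n+1$.

1. Build the lists for the $N$ inputs, taken in uniformly random order, and then relabel the coordinates by the original indices. Use $\epsilon=1$ in Proposition 2. For each $H\in\mathcal L$, put into $\mathcal V_0$ the span of its eigenvectors with eigenvalue at least $1/2$.
2. Define weights $\pi$ by spreading mass $2^{-t-1}$ uniformly over $\mathcal V_t$, for $0\le t\le\min\{N,\lceil\log^7N\rceil\}+1$.
3. For each $V$ and $N/2<m\le i\le N$, let $P$ be the orthogonal projection onto the restriction of $V$ to the coordinates $\{1,\dots,m-1,i\}$. Let $g_{V,m}(i)$ be $(1-P_{ii})\sum_{l<m}P_{il}y_l$, clipped to $[-1,1]$.
4. Let $g_m(i)$ be the average of $g_{V,m}(i)$ with weights proportional to
$$\pi(V)\exp\Big(-\tfrac18\sum_{N/2<l<m}\big(g_{V,l}(l)-y_l\big)^2\Big).$$
5. Output $\hat f(x_N)$, the average of $g_m(N)$ over $N/2<m\le N$.

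**Theorem 3.** *For every distribution with $|y|\le1$, Algorithm 1 satisfies*
$$\mathbb E\|\hat f-f^*\|_{L^2}^2\le C\inf_{K\in\mathcal K,\ \lambda\ge n^{-2}}\left\{\mathcal A(K,\lambda)+\frac{\min\big\{(d_\lambda(K)+1)\log\log n,\ \ d_\lambda(K)+\log^7n\big\}}{n}\right\}.$$

By (1), this is also an oracle inequality in terms of the PEP. For example, suppose $f^*\in\mathcal H_K$ for an unknown $K\in\mathcal K$ with $\lambda_j(K)=O(j^{-a})$, where $a>1$. Taking $\lambda=n^{-a/(a+1)}$ gives the classical known-kernel rate $O(n^{-a/(a+1)})$, with no logarithmic factor.

The algorithm uses $\exp(O(\log^7n\,\log\log n))$ subspaces per test point. Its output is an aggregate and need not lie in any one RKHS.

## Lower Bounds

The factor $\log\log n$ is unavoidable, even with one-dimensional inputs.

**Theorem 4.** *Let $J=\lfloor\frac12\log_2n\rfloor$, $c_0,c_1\ge1$ and $c_2\ge0$. Take inputs on the real line in case (G), or on the unit circle in case (P). Suppose an estimator satisfies*
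$$\mathbb E\|\hat f-f^*\|_{L^2}^2\le c_0\,\mathcal A(K,\lambda)+\frac{c_1(d_\lambda(K)+1)+c_2}{n}$$
*for all distributions with $|y|\le1$, all $K\in\mathcal K$ and all $\lambda\ge n^{-2}$. Then, for every integer $1\le s\le J/16$,*
$$c_2\ge s\Big(\tfrac1{32}\log\lfloor J/s\rfloor-169\,c_0c_1\Big).$$

If $c_0=O(1)$ and $c_2=0$, the choice $s=1$ gives $c_1=\Omega(\log\log n)$, matching Theorem 3. If $c_0c_1=O(1)$, taking $J/s$ to be a large constant gives $c_2=\Omega(\log n)$.

The square root in Theorem 2 is also necessary. Srebro, Sridharan, and Tewari (2010) observed the same obstruction for nonsmooth losses in general.

**Proposition 3.** *For every $n$, $\Delta>0$ and $\tau\in(0,1]$, there are a distribution, a $1$-Lipschitz loss bounded by $2\Delta$, and a fixed kernel $K$ of type (G) with $\beta(K,1),\hat\beta(K,1)\ge1-\tau$, such that the following holds with probability at least $0.9$. Some $f$ with $\|f\|_K\le\Delta$ has $\hat R(f)=0$ and $R(f)\ge\Delta\sqrt{\tau/(2n)}$. For $\tau=1$, the kernel is a single Gaussian.*

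For $\tau=\Delta=1$, Theorems 1 and 2 of Liu et al. (2017), applied with $k=2$, $t=1$ and $\delta=1/2$, would give $R(f)=O(1/n)$. They therefore fail for large $n$.

## Conclusion

For least squares with bounded labels and $\lambda\ge n^{-2}$, competing with every Gaussian mixture, or every spherical polynomial mixture, costs a factor of order exactly $\log\log n$ on the estimation term. For bounded Lipschitz losses, the empirical PEP of the learned kernel is a valid measure of generalization.

Two questions remain open. The best additive price lies between $\log n/n$ and $\log^7n/n$, and we do not know whether Theorem 3 can be achieved in polynomial time.

## Appendix: Proofs

### Conventions

The function $d$ is increasing, concave and subadditive on positive semidefinite matrices. It satisfies $d(cA)\le c\,d(A)$ for $c\ge1$, and its gradient at $A$ is $(I+A)^{-2}$. At most $2d(A)$ eigenvalues of $A$ exceed one.

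We say that $X\preceq Y$ *on* a subspace $U$ if $v^{\mathsf T}Xv\le v^{\mathsf T}Yv$ for all $v\in U$. If $Y\succ0$ and at most $q$ eigenvalues of $Y^{-1}X$ exceed $c$, then $X\preceq cY$ on a subspace of codimension at most $q$.

A *chain* is $\Omega$ in case (G), and the set of even degrees or of odd degrees in case (P). On a chain, each kernel value has the form $\pm e^{-\theta r}$, with a fixed sign and $r\in[0,\infty]$, where $e^{-0\cdot\infty}=1$. Changing all kernel values by at most $\eta$ changes $\mathbf K$ by at most $\eta$ in operator norm.

Define a grid $\Theta$ as follows. In each chain take the least element. For each pair of inputs and each integer $1\le l\le n^4$, also take the least $\theta$ in the chain with $|K_\theta(x_i,x_j)|\le l/n^4$, if there is one. Then $|\Theta|\le2(n^6+1)$. Rounding down to $\Theta$ within a chain changes kernel values by at most $n^{-4}$. Thus every $A\in\mathcal C$ has a rounded version $\tilde A=\sum_{\theta\in\Theta}p_\theta\mathbf K_\theta$ with $p_\theta\ge0$ and
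$$\sum_\theta p_\theta\le n^2,\qquad\|A-\tilde A\|\le n^{-2},\qquad d(\tilde A)\le d(A)+1/n.\tag{2}$$

### The Semigroup Inequality

**Lemma 1.** *Let $\theta\le\theta'$ lie in one chain, let $X\succ0$, and let $Y=n\mathbf K_{\theta'-\theta}\circ X$, where $\circ$ is the entrywise product. The eigenvalues $\nu_i$ of $Y^{-1}X$ satisfy*
$$\sum_i(\nu_i-1-\log\nu_i)\le\log\det Y-\log\det X.\tag{3}$$
*Moreover, for every $w>0$,*
$$d(w\mathbf K_\theta)\le d(w\mathbf K_{\theta'}),\qquad\operatorname{tr}\big[(I+w\mathbf K_{\theta'})^{-1}w\mathbf K_\theta\big]\le d(w\mathbf K_{\theta'}).\tag{4}$$

*Proof.* The matrix $G=n\mathbf K_{(\theta'-\theta)/2}$ is positive semidefinite with unit diagonal. The map $\Phi(Z)=G\circ Z$ fixes $I$, preserves the trace, and is self-adjoint for the trace inner product. For $Z\succ0$, the Schur product theorem gives
$$\begin{pmatrix}G&G\\G&G\end{pmatrix}\circ\begin{pmatrix}Z&I\\I&Z^{-1}\end{pmatrix}\succeq0.$$
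Hence $\Phi(Z)^{-1}\preceq\Phi(Z^{-1})$, which is an inequality of Choi (1974).

Put $W=\Phi(X)$, so that $Y=\Phi(W)$. Then
$$\operatorname{tr}(Y^{-1}X)\le\operatorname{tr}(\Phi(W^{-1})X)=\operatorname{tr}(W^{-1}\Phi(X))=n,$$
which proves (3). Also, $\operatorname{tr}Y^{-1}\le\operatorname{tr}W^{-1}\le\operatorname{tr}X^{-1}$. For $X=I+w\mathbf K_\theta$ we have $Y=I+w\mathbf K_{\theta'}$, and these two trace bounds give (4). ∎

### Proof of Proposition 1

By (2), $d(\tilde A)\le t$.

**Step 1: selecting $6t$ basic kernels.** We use the lower barrier method of Batson, Spielman, and Srivastava (2012). Higher-rank and stable-rank versions are due to de Carli Silva, Harvey, and Sato (2016) and Cohen, Nelson, and Woodruff (2016).

Put $\tau_\theta=\operatorname{tr}[(I+\tilde A)^{-1}\mathbf K_\theta]\in[(1+n^2)^{-1},1]$ and $\Psi(B)=\operatorname{tr}(\tilde AB^{-1})$. Suppose $B\succ0$ and $\Psi(B)\le t$. Then $\tilde A\preceq tB$, so $B'=B-\tilde A/(3t)\succeq\frac23B$ and $\Psi(B')\le3t/2$. With $Q=\operatorname{tr}(\tilde AB'^{-1}\tilde AB'^{-1})$, the resolvent identity and $B^{-1}\preceq B'^{-1}$ give
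$$\Psi(B')\le\Psi(B)+Q/(3t).$$
Since $(I+Y)^{-1}\preceq I-Y/(1+\operatorname{tr}Y)$ for $Y\succeq0$,
$$\Psi(B'+\mathbf K_\theta/\tau_\theta)\le\Psi(B')-\frac{\operatorname{tr}(\tilde AB'^{-1}\mathbf K_\theta B'^{-1})}{\tau_\theta+\operatorname{tr}(B'^{-1}\mathbf K_\theta)}.$$
Weighted by $p_\theta$, the numerators sum to $Q$ and the denominators to at most $3t$. Some $\theta$ therefore restores $\Psi\le t$.

Start from $B=I+\tilde A$ and perform $6t$ such steps. The resulting sum $A'=\sum_{i\le6t}\mathbf K_{\theta_i}/\tau_{\theta_i}$ satisfies $\tilde A\preceq I+A'$. Concavity gives
$$d(A')\le d(\tilde A)+\operatorname{tr}[(I+\tilde A)^{-2}A']\le7t.$$
Round each coefficient up to a power of two, $c_i\in[1,4n^2]$, and keep the name $A'$. Then $\tilde A\preceq I+A'$ and $d(A')\le14t$.

**Step 2: shortening the description of the parameters.** Within each chain, order the selected parameters decreasingly. Let $\omega_i=\sum_{l\le i}c_l$, and assign term $i$ to level $j=\lceil\log_2\omega_i\rceil$. The terms of one chain at level $j$ have total weight at most $2^j$. Since $0\le j\le\lceil5\log_2n\rceil$, the number $m$ of possible chain–level pairs is $O(\Lambda)$.

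By (4) and concavity,
$$d(\omega_i\mathbf K_{\theta_i})\le\sum_{l\le i}\frac{c_l}{\omega_i}d(\omega_i\mathbf K_{\theta_l})\le d(A')\le14t.$$
Thus every parameter at level $j$ lies in $\Theta_j=\{\theta\in\Theta:d(2^j\mathbf K_\theta)\le28t\}$, a set that does not depend on $A$.

For $\theta\in\Theta_j$ put $X_\theta=I+m2^j\mathbf K_\theta$. The inequality $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$ gives
$$0\le\log\det X_\theta\le C\Lambda\,d(m2^j\mathbf K_\theta)\le C\Lambda^2t.$$
Partition $\Theta_j$ by chain and by $\lfloor\log\det X_\theta\rfloor$, and fix one representative in each class. If $\nu-1-\log\nu\le1$, then $1/7\le\nu\le7$. By (3), any two members of a class therefore satisfy $X_\theta\preceq7X_{\theta'}$, that is,
$$\mathbf K_\theta\preceq7\mathbf K_{\theta'}+6I/(m2^j).$$

Replace each parameter in $A'$ by its representative at the assigned level, obtaining $A''$. Summing the last display gives
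$$A'\preceq7A''+6I,\qquad A''\preceq7A'+6I.$$
Let $V$ be spanned by the eigenvectors of $A''$ with eigenvalue above $13$. On $V$ we have $A'\succ I$, so $\dim V\le2d(A')\le28t$. On $V^\perp$ we have $A'\preceq97I$, so $I+A\preceq100I$. Consequently,
$$\mu^{\mathsf T}(I+A)^{-1}\mu\ge\sup_{v\in V^\perp}\{2\langle v,\mu\rangle-100\|v\|^2\}=\operatorname{dist}(\mu,V)^2/100.$$

**Step 3: counting.** There are $O(\Lambda^3t)$ representatives and $O(\Lambda)$ coefficients. Hence $A''$ is specified by a multiset of size $6t$ from a fixed set of size $D\le C\Lambda^4t$. The number of such multisets is at most $\binom{D+6t}{6t}\le(C\Lambda^4)^{6t}$. Let $\mathcal V_t$ contain $\{0\}$ and all resulting subspaces of dimension at most $28t$. ∎

### A Maximal Inequality

The next lemma is in the spirit of the noncommutative weak-type inequality of Yeadon (1977), but is relative to a regularized kernel matrix.

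**Lemma 2.** *Let $\gamma\in\Theta$, $0<w\le n^2$ and $s\ge1$. Put $B=I+w\mathbf K_\gamma$ and $d=d(w\mathbf K_\gamma)$. There is a subspace of codimension at most $C\Lambda^3d/s$ on which $w\mathbf K_\theta\preceq9sB$, simultaneously for all grid points $\theta\le\gamma$ in the chain of $\gamma$.*

*Proof.* If $s\ge d$, the whole space works by (4). The case $\gamma=0$ is immediate. Assume $s<d$ and $\gamma>0$.

**Parameters in $[\gamma/n^3,\gamma]$.** Cover this range by $O(\Lambda)$ intervals $[b,2b]\subset(0,\gamma]$, and let $q=\lceil\log_2(3n^2)\rceil$. On $[b,2b]$, the Taylor polynomial of $e^{-\theta r}$ of degree $q-1$ about $3b/2$ has error at most $e^{-br}(br/2)^q/q!\le2^{-q}$. For every unit vector $v$, the function $v^{\mathsf T}\mathbf K_\theta v$ is therefore within $2^{-q}$ of a polynomial of that degree.

Markov's inequality states that such a polynomial satisfies $\sup|P'|\le(2q^2/b)\sup|P|$ on the interval. Hence $\sup|P|\le2\max_{T_b}|P|$ for any $b/(4q^2)$-net $T_b$. Choose a net of $O(q^2)$ chain points in $[b,2b]$. If the chain is discrete and $b\le16q^2$, take all its points in the interval instead. In either case, every chain point $\theta\in[b,2b]$ satisfies
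$$\mathbf K_\theta\preceq2\sum_{\theta'\in T_b}\mathbf K_{\theta'}+3\cdot2^{-q}I.$$

Let $W=w\sum_b\sum_{\theta'\in T_b}\mathbf K_{\theta'}$. By (4), $\operatorname{tr}(B^{-1}W)\le C\Lambda^3d$. Thus $W\preceq sB$ on a subspace of codimension at most $C\Lambda^3d/s$, and there $w\mathbf K_\theta\preceq(2s+1)B$.

**Parameters below $\gamma/n^3$.** If there are such grid points, list them as $\theta_1\le\dots\le\theta_m$. Repeat the last one so that $m=2^h$ with $1\le h\le C\Lambda$. Define
$$Z_i=I+w\mathbf K_{\gamma+\theta_i-\theta_1}+(w/s)\mathbf K_{\theta_i}.$$
For $i<j$ we have $Z_j=n\mathbf K_{\theta_j-\theta_i}\circ Z_i$, so Lemma 1 applies. In particular, $\log\det Z_i$ is nondecreasing.

Since $|e^{-(\gamma+u)r}-e^{-\gamma r}|\le u/\gamma$, the second term of $Z_i$ is within $1/n$ of $w\mathbf K_\gamma$ in norm. Using $Z_1\succeq B$, concavity of $\log\det$, and (4),
$$\log\det Z_m-\log\det Z_1\le\operatorname{tr}[B^{-1}(Z_m-B)]\le1+d/s\le2d/s.$$

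For each dyadic block of at least two indices, pair the right end $i$ of its left half with its own right end $j$. An eigenvalue above $1+1/h$ contributes at least $1/(4h^2)$ to (3). Hence $Z_i\preceq(1+1/h)Z_j$ on a subspace of codimension at most $4h^2(\log\det Z_j-\log\det Z_i)$.

Blocks of equal length are disjoint, so these codimensions sum to at most $8h^3d/s$. Each index is joined to $m$ through at most $h$ pairs. On the intersection of the subspaces, $Z_i\preceq eZ_m$ for every $i$.

Finally, (4) gives $(w/s)\mathbf K_{\theta_m}\preceq B$ on a subspace of codimension at most $d/s$, and there $Z_m\preceq3B$. On the common intersection, $w\mathbf K_{\theta_i}\preceq sZ_i\preceq9sB$. Intersecting with the subspace from the first part completes the proof. ∎

### Proof of Proposition 2

**Levels and anchors.** In each chain, arrange the mass of $\tilde A$ along the positive half-line in decreasing order of $\theta$. Cut it into levels $(0,1]$ and $(2^{j-1},2^j]$, for $1\le j\le\lceil2\log_2n\rceil$. Fill unused mass with a null symbol whose matrix is zero. The level lengths satisfy $w_0=1$, $w_j\le2w_{j-1}$ and $w_j\le n^2$. Each level defines a probability distribution on parameters.

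Draw an anchor $\gamma_j$ from each level. Sums below run over levels and chains. Since $\mathbb E\sum w_j\mathbf K_{\gamma_j}=\tilde A$, concavity and (2) let us fix the anchors so that
$$A_1=n^{-2}I+\tilde A+\epsilon\sum w_j\mathbf K_{\gamma_j}$$
satisfies $A_1\succeq A$ and $d(A_1)\le(1+\epsilon)d(A)+3/n$.

Every non-null parameter at level $j\ge1$ is at most $\gamma_{j-1}$. For each level containing one, apply Lemma 2 with $\gamma=\gamma_{j-1}$, $w=\epsilon w_{j-1}$ and $s=C\Lambda^4/\epsilon$. For $C$ large, the intersection $U$ of the resulting subspaces has codimension at most $\epsilon\,d(A_1)/2$. It is determined by the anchors and by which levels are used. With $\rho=18s/\epsilon$,
$$w_j\mathbf K_\theta\preceq\rho(I+A_1)\quad\text{on }U\tag{5}$$
for every parameter at level $j$. At level zero this follows from $\mathbf K_\theta\preceq I$.

**Sampling.** Draw $m=\lceil C\rho\Lambda/\epsilon\rceil$ independent parameters from each level, and give each weight $w_j/m$. Replace $\tilde A$ in $A_1$ by this random sum, obtaining $A'$ with $\mathbb EA'=A_1$. Let the columns of $Q$ be an orthonormal basis of $U$, and put
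$$\Sigma=Q^{\mathsf T}(I+A_1)Q,\qquad\Sigma'=Q^{\mathsf T}(I+A')Q,\qquad F=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I.$$

By (5), $F=\sum_l(Y_l-\mathbb EY_l)$ for independent matrices $0\preceq Y_l\preceq(\rho/m)I$ with $\sum_l\mathbb EY_l\preceq I-\Sigma^{-1}$. Therefore
$$\mathbb EF^2\preceq(\rho/m)(I-\Sigma^{-1})\preceq(\epsilon/2)(I-\Sigma^{-1}).$$
For centered summands of norm at most $b$ and total variance of norm at most $v$, matrix Bernstein (Tropp 2012) gives $\Pr(\|F\|>x)\le2n\exp(-x^2/(2v+2bx/3))$. Taking $b=v=\rho/m$ shows that $\Pr(\|F\|>1/2)\le1/n$.

Set $H=I-Q\Sigma'^{-1}Q^{\mathsf T}$ if $\|F\|\le1/2$, and $H=I$ otherwise. Let $\bar H=\mathbb EH$ and $W=Q\Sigma^{-1}Q^{\mathsf T}$. The polynomial $1-x+2x^2$ is positive everywhere and dominates $(1+x)^{-1}$ for $x\ge-1/2$. Hence
$$I-\bar H\preceq W+\epsilon(W-W^2).$$
It follows that $I-\bar H\preceq(1+\epsilon)W$ and $\bar H\succeq(1-\epsilon)(I-W)$. Since $W\preceq(I+A_1)^{-1}\preceq(I+A)^{-1}$, the first two claims hold. Eigenvalue interlacing and concavity give the third:
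$$\operatorname{tr}\bar H\le\operatorname{codim}U+\mathbb E\,d(A')+1\le(1+\epsilon/2)d(A_1)+1\le(1+2\epsilon)d(A)+3.$$

Apart from $I$, each possible $H$ is specified by $O(m\Lambda)=O(\epsilon^{-3}\Lambda^6)$ grid points or null symbols. Let $\mathcal L$ consist of $I$ and all matrices specified in this way. Then $\log|\mathcal L|\le C\epsilon^{-3}\Lambda^7$. ∎

### Proof of Theorem 1

For $A=\mathbf K/\lambda$, Cauchy–Schwarz shows that the best possible last factor is $\xi^{\mathsf T}H_A\xi$. Apply Proposition 2 with accuracy $a=\epsilon/8$. For $0\preceq H\preceq I$, Gaussian linearization gives
$$\mathbb E\,e^{a\xi^{\mathsf T}H\xi/2}\le\det(I-aH)^{-1/2}\le\exp\frac{a\operatorname{tr}H}{2(1-a)}.$$
Thus, with probability at least $1-e^{-u}$, every $H\in\mathcal L$ satisfies
$$\xi^{\mathsf T}H\xi\le\frac{\operatorname{tr}H}{1-a}+\frac{2(\log|\mathcal L|+u)}a.$$
This extends to $\operatorname{conv}\mathcal L$ by linearity. Apply it to $\bar H$ and use $(1+2a)/(1-a)^2\le1+8a$. ∎

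### Proof of Theorem 2

Fix $t$ and $\tau\in\{1/n,2/n,\dots,1\}$. Put
$$u=\log(32n^2/\delta),\quad t_0=t+\Lambda^7+\log\tfrac1\delta,\quad T=t_0\Lambda,\quad w=T/\tau,\quad\eta=1/(3k).$$
The result is trivial if $T>n$, so assume $T\le n$, which gives $w\le n^2$.

Draw an independent ghost sample, with empirical risk $\hat R'$. Condition on the $n$ unordered pairs of examples, so that only the independent swaps are random. In Steps 1–3, kernel matrices refer to all $2n$ inputs, and functions are identified with their vectors of values.

**Step 1: either half controls the pooled spectrum.** Use Proposition 2 with $\epsilon=1/26$, and let $D$ be either half. For $H\in\mathcal L$, the quantity $\sum_{i\in D}H_{ii}$ is a sum of independent $[0,1]$ variables with mean $\operatorname{tr}H/2$. By Chernoff's bound, with probability at least $1-2e^{-u}$,
$$\sum_{i\in D}H_{ii}\ge\tfrac14\operatorname{tr}H-\log|\mathcal L|-u$$
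for both halves and all $H\in\operatorname{conv}\mathcal L$.

The matrix $\bar H-(1-\epsilon)H_A$ is positive semidefinite with trace at most $3\epsilon d(A)+3$. Also, $\sum_{i\in D}(H_A)_{ii}\le d(A_{DD})$ by the Schur complement formula. Since $(1-\epsilon)/4-3\epsilon=1/8$,
$$d(A)\le8d(A_{DD})+C(\Lambda^7+u)\qquad\text{for all }A\in\mathcal C.$$
On this event, if the empirical $t$-PEP of $K$ on either half is at least $1-4\tau$, then (1) gives
$$d(aw\mathbf K)\le C(t_0+aT)\qquad\text{for all }a\in(0,1].\tag{6}$$
Let $\mathcal F$ contain all $f$ with $\|f\|_K\le\Delta$ for some $K$ satisfying (6). This class does not depend on the swaps.

**Step 2: covering $\mathcal F$.** Put $r=\Delta\sqrt{2n/w}$. Let $f,f_0\in\mathcal F$ have kernels $K,K_0$. Then $f-f_0$ has norm at most $2\Delta$ for the kernel $(K+K_0)/2$. Apply Theorem 1 to that kernel with $\epsilon=1$ and $1/\lambda=2\cdot4^{-j}w$. Subadditivity of $d$, (6), and integration of the tail give, for every integer $j\ge0$,
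$$\mathbb E_\xi\sup_{f\in\mathcal F:\ \|f-f_0\|_2\le2^jr}\langle\xi,f-f_0\rangle\le C2^jr\sqrt{t_0+4^{-j}T}.\tag{7}$$

Sudakov's inequality bounds the log-cardinality of a $b$-separated set by $C/b^2$ times its squared Gaussian width. The ball in (7) is therefore covered by $\exp(C(t_0+4^{-j}T))$ balls of half its radius, centered in $\mathcal F$. The diameter of $\mathcal F$ is at most $2nr$. Iterating from $j=\lceil\log_2 2n\rceil$ down to $0$ partitions $\mathcal F$ into at most $e^{CT}$ cells of diameter at most $r$.

**Step 3: comparing the halves.** In each cell choose $f_0$ minimizing $\hat R+\hat R'$ to within $M/n$. This choice is invariant under swaps. By Hoeffding's inequality, with probability at least $1-e^{-x}$,
$$(\hat R'-\hat R)(f_0)\le\sqrt{2xM(\hat R+\hat R')(f_0)/n}\le\eta(\hat R+\hat R')(f_0)+\frac{xM}{2\eta n}.$$

Let $W$ be the supremum over the cell of $n[(\hat R'-\hat R)(f)-(\hat R'-\hat R)(f_0)]$. The contraction principle and (7) with $j=0$ give $\mathbb EW\le CLr\sqrt T$. As a function of the swap signs, $W$ is convex and $\sqrt2Lr$-Lipschitz. A convex $b$-Lipschitz function of independent signs exceeds its mean by $Cb\sqrt x$ with probability at most $e^{-x}$. These tools and Sudakov's inequality can be found in Boucheron, Lugosi, and Massart (2013).

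Take $x=CT+u$ and a union bound over cells. Since $r\sqrt T=\Delta\sqrt{2n\tau}$, with probability at least $1-2e^{-u}$ every $f\in\mathcal F$ satisfies
$$(1-\eta)\hat R'(f)\le(1+\eta)\hat R(f)+CL\Delta\sqrt{\tau/n}+CMT/(\eta n).\tag{8}$$

**Step 4: removing the ghost sample.** Suppose the original sample admits $K$ and $f$, with $\|f\|_K\le\Delta$ and $\max\{\beta(K,t),\hat\beta(K,t)\}\ge1-\tau$, that violate
$$R(f)\le\frac k{k-1}\hat R(f)+C'L\Delta\sqrt{\tau/n}+C'kMT/n.\tag{9}$$
Fix such a pair before drawing the ghost sample. By Chebyshev's inequality, with probability at least $1/2$,
$$\hat R'(f)\ge R(f)-\sqrt{2MR(f)/n}\ge(1-\eta)R(f)-M/(2\eta n).$$

Projecting the ghost features onto the leading $t$ population eigendirections shows that the ghost eigenvalue tail has mean at most $1-\beta(K,t)$. Thus, with probability at least $3/4$, one of the halves has empirical PEP at least $1-4\tau$.

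Both events hold with probability at least $1/4$. Since $(1+\eta)/(1-\eta)^2\le k/(k-1)$, for large $C'$ they force the event of Step 1 or of Step 3 to fail. Hence (9) is violated with probability at most $16e^{-u}$. Take a union bound over the $n(n+1)$ pairs $(t,\tau)$, and round the eigenvalue tail up to the grid of $\tau$. ∎

### Proof of Theorem 3

Let $P$ be an orthogonal projection in $\mathbb R^m$, and let $y\in[-1,1]^m$, $e=y-Py$ and $h_i=P_{ii}$. Then
$$y_i-(1-h_i)\sum_{l\ne i}P_{il}y_l=h_i(2-h_i)y_i+(1-h_i)e_i.$$
By convexity, its square is at most $4h_i+e_i^2$. The squared leave-one-out errors thus sum to at most $\|y-Py\|^2+4\operatorname{rank}P$, as in Forster and Warmuth (2002). Clipping can only reduce them.

Condition on the randomly reordered $N$ labeled examples. This fixes the lists, and the original indices are assigned by a uniform permutation. For any listed $V$ and any $v\in V$, the preceding bound yields
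$$\mathbb E\big(g_{V,m}(m)-y_m\big)^2\le\|y-v\|^2/N+4\dim V/m.$$

Squared loss on $[-1,1]$ is $1/8$-exp-concave. Hence the cumulative loss of the predictions $g_m(m)$ exceeds that of any expert $V$ by at most $8\log(1/\pi(V))$ (Cesa-Bianchi and Lugosi 2006). By exchangeability, $(g_m(N),y_N)$ and $(g_m(m),y_m)$ have the same conditional law. There are at least $N/2$ rounds, so convexity gives
$$\mathbb E\big(\hat f(x_N)-y_N\big)^2\le\frac{\|y-v\|^2+8\dim V+16\log(1/\pi(V))}{N}.$$

Let $\mu=(f^*(x_i))_{i\le N}$. Choose $V$ as a function of the reordered inputs, and let $v$ be the projection of $\mu$ onto $V$. Taking expectations and subtracting the Bayes risk,
$$\mathbb E\|\hat f-f^*\|_{L^2}^2\le\frac1N\,\mathbb E\min_V\Big\{\operatorname{dist}(\mu,V)^2+8\dim V+16\log\frac1{\pi(V)}\Big\}.\tag{10}$$

Fix $K$ and $\lambda$. On the $N$ inputs put $A=\mathbf K/\lambda$, $d=d(A)$ and $b=\mu^{\mathsf T}(I+A)^{-1}\mu$.

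By Proposition 2, some $H\in\mathcal L$ has $\mu^{\mathsf T}(I-H)\mu+\operatorname{tr}H\le2b+3d+3$. Its subspace $V\in\mathcal V_0$ satisfies $\operatorname{dist}(\mu,V)^2\le2\mu^{\mathsf T}(I-H)\mu$ and $\dim V\le2\operatorname{tr}H$. The minimum in (10) is therefore at most $C(b+d+\Lambda^7)$.

If $d\le\log^7N$, Proposition 1 with $t=\lceil d\rceil+1$ bounds the minimum by $C(b+(d+1)\log\Lambda)$. For larger $d$, this bound follows from the previous one.

Finally,
$$b=\min_{f\in\mathcal H_K}\Big\{\sum_i(f(x_i)-\mu_i)^2+N\lambda\|f\|_K^2\Big\},$$
so $\mathbb Eb\le N\mathcal A(K,\lambda)$. Concavity, applied to the empirical covariance operator, gives $\mathbb Ed\le d_\lambda(K)$. ∎

### Proof of Theorem 4

Put $q=\lfloor J/s\rfloor\ge16$, $\gamma=24c_0$ and $\alpha^2=\log q/(4n)$. If $\gamma>n$, the claimed lower bound is negative, so assume $\gamma\le n$.

**Construction.** For a large integer $\rho$, place $a_j$ at position $\rho^{-j}$ on the line, or at that angle on the circle, for $1\le j\le J+1$. Give $a_j$ mass $p_j=2^{j-J-1}$ for $j\le J$, and give $a_{J+1}$ the remaining mass. Then $p_j\ge n^{-1/2}$ and $\sum_{i\le j}p_i\le2p_j$ for $j\le J$.

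For $0\le j\le J$, let $\theta_j=\rho^{2j+1}$ and let $h_j$ be the indicator of $\{a_{j+1},\dots,a_{J+1}\}$. As $\rho\to\infty$, the values of $K_{\theta_j}$ on the support converge, in both cases, to
$$\mathbf 1\{x=x'\in\{a_1,\dots,a_j\}\}+h_j(x)h_j(x').\tag{11}$$
The functions $v_j=(h_{j-1}-h_j)/\sqrt{p_j}$ are orthonormal and have disjoint supports.

Take $s$ disjoint groups of $q$ indices from $\{1,\dots,J\}$. Form $D$ by choosing one index uniformly and independently from each group. Let $y\in\{-1,1\}$ have conditional mean $f^*=\alpha\sum_{j\in D}v_j$, which is bounded by one.

**A good kernel exists.** Define $K$ and $\lambda$ by
$$K/\lambda=\gamma\sum_{j\in D}(K_{\theta_{j-1}}+K_{\theta_j})/p_j.$$
Then $1/\lambda\le4\gamma\sqrt n\le n^2$. In the limit (11), the rank-one terms contribute at most $2s$ to $d_\lambda(K)$, and the diagonal terms have total trace at most $4\gamma s$. Representing $f^*$ through the rank-one terms gives $\lambda\|f^*\|_K^2\le2s\alpha^2/\gamma$.

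Both $d_\lambda$ and $\mathcal A$ are continuous in the finitely many kernel values. For large $\rho$ and every $D$, therefore,
$$d_\lambda(K)\le7\gamma s,\qquad\mathcal A(K,\lambda)\le3s\alpha^2/\gamma.$$
The assumed guarantee bounds the risk by $s\alpha^2/8+(169c_0c_1s+c_2)/n$.

**No estimator locates the signal.** Fix a group and condition on the choices in the others. Each of its $q$ alternatives has Kullback–Leibler divergence at most $n\alpha^2=\frac14\log q$ from the model with no signal in that group. By Fano's inequality, any decoder errs with probability at least
$$1-\frac{\frac14\log q+\log2}{\log q}\ge\frac12.$$
The alternatives are $\sqrt2\alpha$ apart in $L^2$. If the nearest-alternative decoder errs, the squared error on that group is at least $\alpha^2/2$. Summing over groups, the average risk is at least $s\alpha^2/4$. Comparing the two bounds proves the theorem. ∎

### Proof of Proposition 3

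Let $x$ be uniform on $[0,1]$, and let $y=\pm\Delta\sqrt{\tau/(2n)}$ have an independent uniform sign. Use the loss $\min\{|f-y|,2\Delta\}$ and the kernel $K=(1-\tau)K_0+\tau K_\theta$. Its constant component gives both PEP bounds.

For large $\theta$, we have $n\mathbf K_\theta\succeq I/2$ with probability at least $0.9$. The minimum-norm interpolant then has $\|f\|_K^2\le(2/\tau)\sum_iy_i^2=\Delta^2$. Since $|f|\le\Delta$, the truncation is inactive, and the triangle inequality gives $R(f)\ge|y|$. ∎
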